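# Optimality of Dirichlet kernels up to smoothness three, and the equivalence of counts and compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $L^p$ losses, the Dirichlet kernel density estimator of Aitchison and Lauder is known not to be minimax on $\beta$-Hölder classes when $\beta>2$ or $p\ge4$. These losses depend on the coordinates put on the simplex. This paper studies coordinate-free criteria on the same classes, in fixed dimension, with no positivity or flatness condition on the density. Lower bounds assume that the Hölder constant is large enough. First, under the $L^p$ loss between $p$th roots with $p>1$, the estimator is minimax for a suitable deterministic bandwidth if and only if $p\ge2$ and $\beta\le3$. Outside this region, no estimator based on a deterministic nonnegative kernel is minimax. Second, the exact order is found of the Le Cam distance between $n$ compositions and the $n$ multinomial count vectors of depth $N$ that they generate. The two experiments are asymptotically equivalent if and only if $N/n^{2/\min(\beta,3)}\to\infty$, and resampling from the Dirichlet kernel attains the optimal order for every $\beta$. If structural zeros are allowed, with Hölder densities on all faces, then $\min(\beta,3)$ becomes $\min(\beta,2)$.

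## 1. Introduction

A composition with $d+1$ parts can be identified with a point of the simplex
$$
\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\},
$$
the last part being $s_{d+1}=1-\|s\|_1$. Two features of compositional data motivate this paper. First, they are analyzed either as proportions or through log-ratios [1], so a criterion for comparing methods should not depend on this choice. Second, they are often recorded as counts, which contain zeros even when every true proportion is positive; see [23] for a recent review.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathcal S_d$. For a bandwidth $b\in(0,1]$, the estimator of Aitchison and Lauder [2], in the form studied in [3, 20], is
$$
f_{n,b}(s)=\frac1n\sum_{i=1}^nK_{s,b}(X_i),\qquad
K_{s,b}(x)=\frac{\Gamma(1/b+d+1)}{\prod_{j=1}^{d+1}\Gamma(s_j/b+1)}\prod_{j=1}^{d+1}x_j^{s_j/b}.\tag{1}
$$
The kernel $K_{s,b}$ is a Dirichlet density with mode $s$. For $d=1$, this is the Beta kernel estimator of Chen [9]. More generally, a *nonnegative kernel estimator* will mean any estimator
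$$
f_n(s)=\frac1n\sum_{i=1}^nk_n(s,X_i),\tag{2}
$$
where $k_n\ge0$ is a deterministic measurable function. This covers asymmetric kernel and log-ratio kernel estimators with nonnegative kernels and deterministic, possibly local, bandwidths.

For $\beta,L\in(0,\infty)$, let $m$ be the largest integer smaller than $\beta$. Let $\Sigma(d,\beta,L)$ be the set of functions whose partial derivatives of order $m$ satisfy
$$
|D^\gamma f(s)-D^\gamma f(t)|\le L\|s-t\|_1^{\beta-m}
$$
on the interior of $\mathcal S_d$. Write $\mathcal F=\mathcal F(d,\beta,L)$ for the set of probability densities in $\Sigma(d,\beta,L)$, and put
$$
\bar\beta=\min(\beta,3).
$$

Ouimet and Tolosana-Delgado [20] developed the asymptotic theory of (1). Bertin, Genest, Klutchnikoff and Ouimet [3], extending [4], showed that it is minimax on $\mathcal F$ under $L^p$ loss when $p<3$ and $\beta\le2$, and for some pairs with $3\le p<4$. They also showed that it is not minimax if $p\ge4$ or $\beta>2$. Ouimet [19] has since studied the same question for gamma kernels. These findings agree with the usual view that a nonnegative kernel cannot benefit from more than two derivatives.

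For $p\neq1$, however, the $L^p$ loss changes when one passes to log-ratios. Its invariant counterpart is
$$
H_p(f,g)=\int_{\mathcal S_d}|f^{1/p}-g^{1/p}|^p,
$$
which depends neither on the coordinates nor on the dominating measure. In particular, $H_2$ is the squared Hellinger distance. For nonnegative $g$, define also
$$
\mathrm{KL}(f,g)=\int\{f\ln(f/g)-f+g\},\qquad \chi^2(f,g)=\int(f-g)^2/g.
$$
Comparing integrands shows that
$$
H_p\le H_2\le \mathrm{KL}\le\chi^2\qquad(p\ge2).\tag{3}
$$
For any such loss $H$, let $R_n(f_n;H)=\sup_{f\in\mathcal F}\mathsf E\,H(f,f_n)$. Let $r_n(H)$ be its infimum over all nonnegative, possibly randomized, estimators, and $r_n^+(H)$ its infimum over the estimators (2).

It is shown in Section 2 that, for $L$ large enough, the estimator (1) is minimax under $H_p$ for all $p\ge2$ and $\beta\le3$. A small modification of it is minimax under $\mathrm{KL}$ and $\chi^2$ for the same $\beta$. Section 3 shows that for all other pairs $(p,\beta)$ with $p>1$, no estimator of the form (2) is minimax.

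Section 4 shows that the index three also governs a problem in which all procedures compete. It determines, up to constants, how much information is lost when compositions are observed only through multinomial counts. A single draw from the Dirichlet kernel turns out to be a rate-optimal way of converting a count vector into a composition. Concluding comments are in Section 5.

The results are driven by densities that come close to zero. That such densities slow down the Hellinger minimax rate goes back to Birgé [6], and that rate is not claimed as new. Patschkowski and Rohde [21] studied pointwise estimation in low-density regions for $\beta\le2$. Ray and Schmidt-Hieber [22] quantified the effect of small densities on Nussbaum's equivalence [18] with Gaussian white noise. For higher smoothness, they work under a flatness condition which excludes the quadratic zeros that are decisive here. For binomial counts, rates for estimating the mixing distribution or its density are given in [15, 16, 26]. Those papers treat particular losses, whereas Section 4 compares the experiments themselves.

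Throughout, $u\ll v$ means that $u\le Cv$, where $C$ depends at most on $d,\beta,L,p$ and on the constants in the choice of bandwidth. The notation $u\asymp v$ means that $u\ll v\ll u$. Total variation is normalized to lie in $[0,1]$. The constant $L_0=L_0(d,\beta)$, defined in Appendix B.1, ensures that $\mathcal F$ contains densities which vanish on a fixed cube.

## 2. Minimax result

The losses $\mathrm{KL}$ and $\chi^2$ penalize estimates that are too close to zero. For them, the evaluation point is added to the sample, which gives
$$
\tilde f_{n,b}(s)=\frac1{n+1}\Big\{K_{s,b}(s)+\sum_{i=1}^nK_{s,b}(X_i)\Big\}.
$$
This estimator is still of the form (2).

**Proposition 1.** *Let $\beta,L\in(0,\infty)$ and $p\in[2,\infty)$. If $b_n\in(0,1]$ and $b_n\asymp n^{-2/(d+\bar\beta)}$, then*
$$
R_n(f_{n,b_n};H_p)\ll n^{-\bar\beta/(d+\bar\beta)},\qquad
R_n(\tilde f_{n,b_n};\mathrm{KL})\le R_n(\tilde f_{n,b_n};\chi^2)\ll n^{-\bar\beta/(d+\bar\beta)}.
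$$
*If moreover $\beta\le3$ and $L\ge L_0$, these rates are minimax: $r_n(H)\asymp n^{-\beta/(d+\beta)}$ for each $H\in\{H_p,\mathrm{KL},\chi^2\}$.*

The proof is given in Appendix B. It rests on a bias estimate established in Appendix A.

**Remark 1.** The value three can be anticipated as follows. Let $\beta\ge2$.

- Where $f$ is bounded below, smoothing costs $b^2$ in squared Hellinger distance.
- Where $f$ has height $b^{\beta/2}$ and oscillates at scale $b^{1/2}$, it costs $b^{\beta/2}$.
- Where $f$ vanishes quadratically along a hyperplane, smoothing adds a height $b$ on a strip of width $b^{1/2}$, which costs $b^{3/2}$.

The classical term $b^2$ is therefore never the largest. Lemma A2 shows that no other behavior of $f$ is more costly, however complicated its zero set.

**Remark 2.** Knowledge of $\beta$ can be dispensed with. Dividing $\tilde f_{n,b}$ by its integral $Z$ does not increase its $\mathrm{KL}$ loss, because $\ln Z\le Z-1$. Compute these normalized estimators on half of the sample, for $b=2^{-k}$ with $0\le k\le2\log_2n$. Given $M$ densities and $n'$ new observations, the progressive mixture rule [8, 27] returns a convex combination whose expected $\mathrm{KL}$ loss exceeds the smallest of the $M$ losses by at most $(\ln M)/n'$. Applied to the second half of the sample, it attains the rate $n^{-\bar\beta/(d+\bar\beta)}$ for all $\beta$ at once, under $\mathrm{KL}$ and under $H_p$ with $p\ge2$.

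## 3. Non-minimaxity results

The next two results apply to every nonnegative kernel estimator.

**Proposition 2.** *Let $p\in[2,\infty)$, $\beta\in(3,\infty)$ and $L\ge L_0$. Then*
$$
r_n^+(H_p)\asymp n^{-3/(d+3)},\qquad r_n(H_p)\asymp n^{-\beta/(d+\beta)}.
$$

**Proposition 3.** *Let $p\in(1,2)$, $\beta\in(0,\infty)$ and $L\ge L_0$. Then*
$$
r_n^+(H_p)\gg n^{-p\bar\beta/(pd+2\bar\beta)},\qquad
r_n(H_p)\ll\{\ln(en)\}^2\max\big\{n^{-p\beta/(d+2\beta)},\,n^{-\beta/(d+\beta)}\big\}.
$$
*In particular, $r_n^+(H_p)/r_n(H_p)\to\infty$.*

The proofs are given in Appendix C. Together with Proposition 1, they show that for $p>1$ and $L\ge L_0$, the following statements are equivalent:

1. some sequence of nonnegative kernel estimators attains the minimax rate under $H_p$;
2. the Aitchison–Lauder estimator attains it for some deterministic bandwidth sequence;
3. $p\ge2$ and $\beta\le3$.

Furthermore, when $p\ge2$, the Aitchison–Lauder estimator has the best rate among the estimators (2) for every $\beta$. The remaining loss $H_1$ is the $L^1$ loss, under which this estimator is minimax exactly when $\beta\le2$, by [3].

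## 4. Equivalence of counts and compositions

Suppose now that $X_1,\dots,X_n$ are not observed. One sees instead conditionally independent count vectors
$$
Y_i\mid X_i\sim\mathrm{Multinomial}(N;X_{i,1},\dots,X_{i,d+1}),
$$
where $N$ is called the depth. For a class $\mathcal P$ of distributions on $\mathcal S_d$, let
$$
\Delta_{n,N}(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\big\|\mathrm{Law}_P\{T(Y_1,\dots,Y_n)\}-P^{\otimes n}\big\|_{\mathrm{TV}},\tag{4}
$$
where $T$ ranges over all randomized maps into $\mathcal S_d^n$. As counts can be simulated from compositions, this is the Le Cam distance [14] between the two experiments. Any procedure based on compositions can be matched from counts, up to an additional risk $\Delta_{n,N}(\mathcal P)$, for every loss with values in $[0,1]$. The experiments are asymptotically equivalent when this distance tends to zero.

*Dirichlet resampling* is the map which draws, independently for each $i$,
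$$
X_i^*\sim\mathrm{Dirichlet}(Y_{i,1}+1,\dots,Y_{i,d+1}+1).\tag{5}
$$
This distribution is the kernel in (1) with $s=Y_i/N$ and $b=1/N$. Draws of this kind are used in the analysis of sequencing data [12].

**Proposition 4.** *Let $\beta\in(0,\infty)$ and $L\ge L_0$. Then, uniformly in the integers $n,N\ge1$,*
$$
\Delta_{n,N}(\mathcal F)\asymp
\begin{cases}
\min(1,\,n/N^{\beta/2})&\text{if }\beta\le2,\\
\min(1,\,n^{2/\beta}/N)&\text{if }2\le\beta\le3,\\
\min(1,\,n^{2/3}/N)&\text{if }\beta\ge3.
\end{cases}
$$
*The upper bound holds for every $L>0$ and is attained by (5). In particular, counts and compositions are asymptotically equivalent if and only if $N/n^{2/\bar\beta}\to\infty$.*

**Remark 3.** The infimum in (4) allows procedures that know $\beta$ and $L$, pool all samples, and deconvolve. None of them improves on the order attained by (5), which treats each sample separately and has no tuning parameter. The exponents do not depend on $d$. For $\beta\ge3$, the lower bound comes from a pair of quadratic polynomials, so no amount of smoothness removes it.

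Structural zeros are components of $X_i$ that are exactly zero. To allow for them, let $\mathcal G=\mathcal G(d,\beta,L)$ be the set of distributions whose restriction to each open face of dimension $k\in\{1,\dots,d\}$ has a Lebesgue density in $\Sigma(k,\beta,L)$. Here a face is identified with $\mathcal S_k$ by dropping its last nonzero coordinate, and the masses of the vertices are arbitrary.

**Proposition 5.** *Let $\beta\in(0,\infty)$ and $L\ge L_0$. Then, uniformly in $n,N\ge1$,*
$$
\Delta_{n,N}(\mathcal G)\asymp\min\big\{1,\,n/N^{\min(\beta,2)/2}\big\}.
$$
*The upper bound is attained by leaving the zeros of $Y_i$ in place and drawing the other components from the Dirichlet distribution whose parameters are the nonzero counts.*

The proofs are given in Appendix D.

**Remark 4.** Under the uniform density, the expected number of count vectors containing a zero is of order $n/N$. If $\beta>2$ and structural zeros are excluded, this number can diverge while the loss of information vanishes. If they are not excluded, equivalence requires $N/n\to\infty$ whatever the smoothness. The depth must then be so large that sampling zeros no longer occur.

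## 5. Conclusion

On Hölder classes that contain densities with zeros, the Dirichlet kernel makes full use of three derivatives, both for estimation under $H_p$ with $p\ge2$ and for recovering compositions from counts. In the first problem, no deterministic nonnegative kernel has a better rate. In the second, no procedure of any kind has a better rate.

Several questions are left open. The exact orders of $r_n(H_p)$ and $r_n^+(H_p)$ for $1<p<2$ are not determined here, and Section 3 does not cover kernels chosen from the data. Propositions 4 and 5 assume a common depth and a fixed dimension. Versions with unequal depths and growing $d$ would be useful for sequencing studies.

## Appendix A. The bias near the zeros of a density

Let $f\in\Sigma(d,\beta,L)$ be nonnegative with integral at most $1$. Its Taylor polynomial of degree $m$ at any interior point differs from $f$ by $O(1)$ on $\mathcal S_d$. This polynomial thus has bounded $L^1$ norm, and hence bounded coefficients. All derivatives of $f$ of order at most $m$ are therefore $O(1)$, as noted in [3]. In particular, for each $\beta'<\beta$, one has $f\in\Sigma(d,\beta',L')$ with $L'\ll1$.

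The first lemma is a weak-type inequality. It is in the spirit of the estimates for roots of smooth functions in [10, 13]. The exponent $3/2$ to which it leads also appears in the Sobolev regularity of absolute values [7].

**Lemma A1.** *Let $I$ be an open interval of length at most $1$, $j\in\{1,2\}$ and $\eta\in(0,1]$. Suppose that $g\ge0$ on $I$, that $|g^{(j)}|\le M$, and that $|g^{(j)}(x)-g^{(j)}(y)|\le M|x-y|^\eta$. Then, for an absolute constant $C$ and every $t>0$,*
$$
\int_I|g^{(j)}|\,\mathbf 1\{|g^{(j)}|>tg\}\le CMt^{-\eta/j}.
$$

**Proof.** Let $E=\{x\in I:|g^{(j)}(x)|>tg(x)\}$. For $x\in E$, put
$$
\lambda=|g^{(j)}(x)|>0,\qquad r=\{\lambda/(2M)\}^{1/\eta}\le1/2,\qquad J_x=(x-r,x+r).
$$
On $I\cap J_x$, one has $\lambda/2\le|g^{(j)}|\le3\lambda/2$. Hence $0\le g\le3\lambda/(2t)$ on $E\cap J_x$.

If $E\cap J_x$ has measure greater than $j\rho$, it contains $j+1$ points at mutual distances at least $\rho$. The divided difference of $g$ at these points is at most $3(j+1)\lambda/(2t\rho^j)$ in absolute value. By the mean value theorem, it is also at least $\lambda/(2\,j!)$ in absolute value. Thus $\rho^j\le18/t$, and so $|E\cap J_x|\le C\min(r,t^{-1/j})$. Since $\lambda=2Mr^\eta$,
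$$
\int_{E\cap J_x}|g^{(j)}|\le CMr^\eta\min(r,t^{-1/j})\le CM\,|J_x|\,t^{-\eta/j}.
$$

Any compact subset of $E$ is covered by finitely many intervals $J_x$. In a minimal subcover, no point lies in three intervals, so their total length is at most $4$. Summing over this subcover and using inner regularity proves the claim. $\square$

Let $b\in(0,1]$, and let $\xi_s$ be random points of $\mathcal S_d$ such that, uniformly in $s\in\mathcal S_d$,
$$
\|\mathsf E\xi_s-s\|_1\ll b,\qquad \mathsf E\|\xi_s-s\|_1^4\ll b^2.\tag{A.1}
$$
A $\mathrm{Beta}(u,v)$ variable has mean $u/(u+v)$ and fourth central moment $O\{(u+v)^{-2}\}$. Hence (A.1) holds when $\xi_s$ has density $K_{s,b}$. By the binomial moment formulas, it also holds with $b=1/N$ when $\xi_s$ is drawn from the Dirichlet distribution with parameters $Y_j+a$, where $Y\sim\mathrm{Multinomial}(N-k;s)$ and the integers $a\ge1$, $k\ge0$ are fixed.

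**Lemma A2.** *Let $f\in\Sigma(d,\beta,L)$ be nonnegative with integral at most $1$. Assume (A.1), and set $g(s)=\mathsf Ef(\xi_s)$.*

*(a) One has $\|g-f\|_\infty\ll b^{\min(\beta,2)/2}$.*

*(b) If $\beta>2$ and $0<t\le1/b$, there is a measurable set $A$, outside of which $f>0$, such that*
$$
\int_A|g-f|\ll b\,t^{1-\bar\beta/2},\qquad \int_{A^c}\frac{(g-f)^2}{f}\ll b^2\,t^{2-\bar\beta/2}.
$$

*(c) One has $H_2(f,g)\le\int(g-f)^2/(g+f)\ll b^{\bar\beta/2}$.*

**Proof.** One may assume that $\beta=\bar\beta$. Part (a) follows from Taylor's formula at $s$, the linear term being controlled by the first bound in (A.1).

For (b), let $\mathcal V$ consist of the basis vectors $e_i$ and their sums $e_i+e_j$ with $i\ne j$. Define
$$
D=\max\Big\{b^{\beta/2-1},\ \max_{v\in\mathcal V}|\partial_vf|,\ \max_{v\in\mathcal V}|\partial_v^2f|\Big\}.
$$
Every second-order partial derivative is a linear combination of the $\partial_v^2f$. A second-order Taylor expansion and (A.1) therefore give $|g-f|\ll bD$.

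Apply Lemma A1 on each chord of $\mathcal S_d$ parallel to $v$, first with $(j,\eta)=(2,\beta-2)$ and then with $(j,\eta)=(1,\beta/2-1)$. By Fubini's theorem,
$$
\int|\partial_v^jf|\,\mathbf 1\{|\partial_v^jf|>\tau f\}\ll\tau^{1-\beta/2}\qquad(j=1,2;\ \tau>0).
$$
Also, $b^{\beta/2-1}\le\tau^{1-\beta/2}$ when $\tau\le1/b$. As $D$ is the maximum of these finitely many functions,
$$
\int D\,\mathbf 1\{D>\tau f\}\ll\tau^{1-\beta/2}\qquad(0<\tau\le1/b).\tag{A.2}
$$
Take $A=\{D>tf\}$. The first bound in (b) is then immediate. The second follows from
$$
\int_{A^c}\frac{D^2}{f}\le\int_0^t\Big[\int D\,\mathbf 1\{D>\tau f\}\Big]d\tau\ll t^{2-\beta/2}.
$$

Finally, $(g-f)^2/(g+f)$ is at most $|g-f|$ and at most $(g-f)^2/f$. Part (c) thus follows from (a) if $\beta\le2$, and from (b) with $t=1/b$ otherwise. $\square$

## Appendix B. Proof of Proposition 1

### B.1. Test densities and the minimax lower bound

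Let $B=[1/(4d),3/(4d)]^d$. Fix an infinitely differentiable density $f_*$ on $\mathcal S_d$ which vanishes on $B$, and put
$$
g_\omega=(1-\omega)f_*+\omega\,d!\qquad(0\le\omega\le1).\tag{B.1}
$$
Thus $g_0=f_*$, and $g_1$ is the uniform density.

Fix also a smooth function $\psi\not\equiv0$, supported in $(1/4,3/4)^d$, with $|\psi|\le1$ and $\int\psi=0$. For $0<r\le1/(2d)$, pack $\lfloor1/(2dr)\rfloor^d\asymp r^{-d}$ cubes $z_j+r[0,1]^d$ into $B$, and let $\psi_j(x)=\psi\{(x-z_j)/r\}$. For signs $\theta_j=\pm1$, define
$$
f_\theta=g_\omega\Big(1+\frac12\sum_j\theta_j\psi_j\Big),\qquad\omega=r^\beta.\tag{B.2}
$$
Finally, for $T\ge1$, $j\in\{1,\dots,d\}$, $t\in[0,T]$ and $\phi\in[0,\pi]$, define
$$
f_{j,t,\phi}(x)=a\,f_*(x)+T^{-\beta}\,d!\,\sin^2(tx_j-\phi),\tag{B.3}
$$
where $a\in[0,1]$ makes the integral equal to $1$.

By scaling, the $\beta$-Hölder constants of all the densities (B.1)–(B.3) are bounded by a number depending only on $d$ and $\beta$. This number is $L_0$.

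Take $r=n^{-1/(d+\beta)}/(2d)$ in (B.2), and let $\theta$, $\theta'$ differ only in coordinate $j$. Then $\|f_\theta-f_{\theta'}\|_1\le\omega\,d!\,r^d\le1/n$, so the laws of the two samples are within $1/2$ in total variation. On the $j$th cube, the integral of $|f_\theta^{1/p}-f_{\theta'}^{1/p}|^p$ is $\gg\omega r^d$. Assouad's lemma [24, Section 2.7.2] yields, for all $\beta>0$, $p\ge1$ and $L\ge L_0$,
$$
r_n(H_p)\gg\omega\asymp n^{-\beta/(d+\beta)}.\tag{B.4}
$$
By (3), the same bound holds for $\mathrm{KL}$ and $\chi^2$.

### B.2. Upper bound for $H_p$

Write $f_b(s)=\mathsf Ef_{n,b}(s)=\mathsf Ef(\xi_s)>0$, where $\xi_s$ has density $K_{s,b}$. Stirling's formula gives $\Gamma(z+1)\asymp(1+z)^{1/2}z^ze^{-z}$ on $[0,\infty)$. Therefore
$$
\|K_{s,b}\|_\infty=K_{s,b}(s)\asymp b^{-d/2}\prod_{j=1}^{d+1}(s_j+b)^{-1/2}.
$$
In particular,
$$
K_{s,b}(s)\gg b^{-d/2},\qquad\int_{\mathcal S_d}K_{s,b}(s)\,ds\ll b^{-d/2}.\tag{B.5}
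$$
Moreover,
$$
\mathsf E\big\{f_{n,b}(s)^{1/2}-f_b(s)^{1/2}\big\}^2\le\frac{\mathsf{var}\{f_{n,b}(s)\}}{f_b(s)}\le\frac{K_{s,b}(s)}n.
$$
Combining this with Lemma A2(c), one finds
$$
\mathsf EH_2(f,f_{n,b})\ll b^{\bar\beta/2}+\frac1{nb^{d/2}}.
$$
For $b=b_n$, both terms are of order $n^{-\bar\beta/(d+\bar\beta)}$. The bound for $H_p$ follows from (3).

### B.3. Upper bound for $\chi^2$

It is first shown that
$$
f(s)\ll f_b(s)+b^{\bar\beta/2}.\tag{B.6}
$$
The density $K_{s,b}$ is log-concave. Make an affine change of variables so that it has mean zero and identity covariance. By Theorem 5.14 of [17], any such log-concave density is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin. By log-concavity, the same bound holds on the convex hull of this ball and the mode. This hull thus has volume at most $2^{8d}$, so the mode is at distance $O(1)$ from the origin.

Equivalence of norms on the polynomials $q$ of degree at most $2$ now gives $|q(s)|\ll\mathsf E|q(\xi_s)|$, uniformly in $s$ and $b$. Let $q$ be the Taylor polynomial of $f$ at $s$ of degree $\min(m,2)$. Then $q(s)=f(s)$ and $\mathsf E|q(\xi_s)-f(\xi_s)|\ll b^{\bar\beta/2}$, which proves (B.6).

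Now fix $s$, let $b=b_n$, and write $K=K_{s,b}$, $\tilde f=\tilde f_{n,b}(s)$ and $\tau=K(s)/(n+1)$. The next step is the exchangeability argument familiar from Laplace's add-one rule. If $X_{n+1}$ is a further observation, then $K(X_{n+1})\le K(s)$, and so
$$
f_b(s)\,\mathsf E(1/\tilde f)=\mathsf E\{K(X_{n+1})/\tilde f\}\le(n+1)\,\mathsf E\frac{K(X_{n+1})}{\sum_{i=1}^{n+1}K(X_i)}=1.
$$
Put $F=\max\{f_b(s),\tau\}$. Since $\tilde f\ge\tau$, one has $\mathsf E(1/\tilde f)\le1/F$. Also $\mathsf E\tilde f\le F+\tau$. Omitting the argument $s$, it follows that
$$
\mathsf E\frac{(f-\tilde f)^2}{\tilde f}\le\frac{f^2}F-2f+F+\tau=\frac{(f-F)^2}F+\tau\le\frac{2(f-f_b)^2}F+3\tau.
$$
By (B.5) and the choice of $b_n$, one has $\tau\gg b^{\bar\beta/2}$. Hence (B.6) gives $F\gg f+f_b$. Integrating in $s$ and using Lemma A2(c) and (B.5) completes the proof. $\square$

## Appendix C. Proofs of Propositions 2 and 3

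### C.1. A kernel with small risk is concentrated

Let $p>1$ and $L\ge L_0$. Let $f_n$ be of the form (2), and put $R=R_n(f_n;H_p)$, which is positive by (B.4). Let $A\ge1$ be a large constant, to be chosen in terms of $d$, $\beta$ and $p$. In this subsection, implied constants do not depend on $A$. One may assume that $AR\le1$, as the lower bounds are trivial otherwise.

Define $\rho(s,f)=\mathsf E_f|f_n(s)^{1/p}-f(s)^{1/p}|^p$. By the mean value theorem and Jensen's inequality,
$$
\mathsf E_f|f_n(s)-f(s)|\ll f(s)^{1-1/p}\rho(s,f)^{1/p}+\rho(s,f).\tag{C.1}
$$
In particular, $\mathsf E_ff_n(s)\ll f(s)+\rho(s,f)$.

Set $\omega=AR$ and $h=\omega^{1/\bar\beta}$. In (B.3), take $T=1/h$ if $\beta<3$, and $T=1$ if $\beta\ge3$. Let $\rho_j(s)$ be the average of $\rho(s,f_{j,t,\phi})$ over $(t,\phi)\in[0,T]\times[0,\pi]$. Each of the functions $\rho(\cdot,g_0)$, $\rho(\cdot,g_\omega)$, $\rho(\cdot,g_1)$ and $\rho_j$ has integral at most $R$. Hence there is a point $s\in B$ at which
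$$
\rho(s,g_0)+\rho(s,g_\omega)+\rho(s,g_1)+\sum_{j=1}^d\rho_j(s)\ll R.\tag{C.2}
$$
Fix this point, and let $\nu(dx)=k_n(s,x)\,dx$ and $U=\{x\in\mathcal S_d:\|x-s\|_\infty\le h\}$.

**Lemma C1.** *One has $|\nu(\mathcal S_d)-1|\ll A^{-1/p}$ and $\nu(U^c)\ll A^{-2/3}$.*

**Proof.** The first claim follows from (C.1) with $f=g_1$. For the second, the bound on $\mathsf E_ff_n(s)$ with $f=f_{j,t,\phi}$ gives
$$
\int\sin^2(tx_j-\phi)\,\nu(dx)\ll\sin^2(ts_j-\phi)+T^\beta\rho(s,f_{j,t,\phi}).
$$
Since $|\sin(y-z)|\le|\sin y|+|\sin z|$ and $\nu(\mathcal S_d)\ll1$, the same bound holds for $\int\sin^2\{t(x_j-s_j)\}\,\nu(dx)$.

Let $\varepsilon=(RT^\beta)^{1/3}\le1$. Average the latter bound over the $\phi$ within $\varepsilon$ of $ts_j$ modulo $\pi$, and then over $t\in[0,T]$. As $T^{-1}\int_0^T\sin^2(ty)\,dt\asymp\min(1,T^2y^2)$, this yields
$$
\int\min\{1,T^2(x_j-s_j)^2\}\,\nu(dx)\ll\varepsilon^2+RT^\beta/\varepsilon\ll(RT^\beta)^{2/3}.
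$$
Because $Th\le1$, summing over $j$ gives $\nu(U^c)\ll(RT^\beta)^{2/3}/(Th)^2$. For either choice of $T$, the right-hand side equals $A^{-2/3}$. $\square$

### C.2. Lower bounds for nonnegative kernel estimators

*First bound.* Sample from $g_\omega$, labeling each observation by the component of the mixture (B.1) from which it comes. Write $f_n(s)=W+W'$, where $W$ collects the observations from the uniform component that fall in $U$. As $f_*(s)=0$, one has $\int f_*\,d\nu=\rho(s,g_0)$. By (C.1), (C.2) and Lemma C1, the constant $A$ can be fixed so large that
$$
\mathsf EW'\le\rho(s,g_0)+\omega\,d!\,\nu(U^c)\le\omega\,d!/8,\qquad
\mathsf E|f_n(s)-\omega\,d!|\le\omega\,d!/8,\tag{C.3}
$$
and also that $\nu(\mathcal S_d)\le5/4$ and $\nu(U)\ge1/2$.

Suppose that $n\omega\,d!\,(2h)^d\le1/4$. Then $W=0$ with probability at least $3/4$. By Markov's inequality, $W'\le\omega\,d!/2$ with probability at least $3/4$. Hence $\mathsf E|f_n(s)-\omega\,d!|\ge\omega\,d!/4$, which contradicts (C.3). Therefore $n\omega h^d\gg1$, that is,
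$$
R\gg n^{-\bar\beta/(d+\bar\beta)}.\tag{C.4}
$$

*Second bound.* Sample now from the uniform density, and let $\pi_U=\mathsf P(X_1\in U)\ll h^d$. If $\pi_U>1/5$, then $R\gg1$, so assume that $\pi_U\le1/5$. Put $Z_i=k_n(s,X_i)-d!\,\nu(\mathcal S_d)$. These variables are centered, and
$$
\mathsf E\{|Z_1|\mathbf 1_U(X_1)\}\ge d!\,\{\nu(U)-\nu(\mathcal S_d)\pi_U\}\ge d!/4.
$$
Let $n_U$ be the number of observations in $U$. The Marcinkiewicz–Zygmund, Cauchy–Schwarz and Jensen inequalities give, in turn,
$$
\mathsf E\Big|\sum_iZ_i\Big|\gg\mathsf E\Big(\sum_iZ_i^2\Big)^{1/2}\ge\sum_i\mathsf E\frac{|Z_i|\mathbf 1_U(X_i)}{\max(n_U,1)^{1/2}}\gg\frac n{(1+n\pi_U)^{1/2}}.
$$
The left-hand side is at most $2n\,\mathsf E|f_n(s)-d!|$, which is $\ll nR^{1/p}$ by (C.1) and (C.2). Thus $R^{2/p}(1+nR^{d/\bar\beta})\gg1$, and so
$$
R\gg n^{-p\bar\beta/(pd+2\bar\beta)}.\tag{C.5}
$$

### C.3. Upper bounds on the minimax risk

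Two classical facts are used.

- The class $\mathcal F$ can be covered by $\exp(C\varepsilon^{-d/\beta})$ balls of radius $\varepsilon$ in the supremum norm [25, Theorem 2.7.1].
- Suppose that a class of densities can be covered by $\exp(n\delta^2)$ Hellinger balls of radius $\delta$, where $n\delta^2\ge1$. Then some estimator with values in that class has $H_2$ risk at most a universal multiple of $\delta^2$ on it [5, 14].

As $H_2(f,g)\le\|f-g\|_1$, these facts give $r_n(H_2)\ll n^{-\beta/(d+\beta)}$ for every $\beta$. Together with (3), (B.4), (C.4) and Proposition 1, this proves Proposition 2.

Now let $1<p<2$. Put $a_k=2^{-k}$ for $0\le k\le k_n$, where $a_{k_n}\asymp n^{-\beta/(d+\beta)}$. Let $d_k(f,g)$ be the Hellinger distance between $(f+a_kd!)/(1+a_k)$ and $(g+a_kd!)/(1+a_k)$. Then
$$
d_k^2(f,g)\asymp\int\frac{(f-g)^2}{f+g+a_k}\ll\frac{\|f-g\|_\infty^2}{a_k}.
$$
A sample from $(f+a_kd!)/(1+a_k)$ can be simulated from a sample from $f$. The two facts above therefore provide estimators $\hat g_k\in\mathcal F$ with
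$$
\mathsf E\,d_k^2(f,\hat g_k)\ll\delta_k^2,\qquad\delta_k^2=a_k^{-1}(a_k/n)^{2\beta/(d+2\beta)}.
$$

Choose $\hat g$ in a countable dense subset of $\mathcal F$ so as to minimize $\sum_kd_k^2(\hat g,\hat g_k)/\delta_k^2$ to within $1$. By the triangle inequality, $V=\sum_kd_k^2(f,\hat g)/\delta_k^2$ satisfies $\mathsf EV\ll\ln(en)$.

Let $E_0=\{f+\hat g>1\}$ and $E_k=\{a_k<f+\hat g\le2a_k\}$ for $1\le k\le k_n$. As $\mathcal F$ is uniformly bounded, $\int_{E_k}(f-\hat g)^2\ll a_k\delta_k^2V$ for every $k$. The inequality $|y^{1/p}-z^{1/p}|^p\le|y-z|^p/\max(y,z)^{p-1}$ and Hölder's inequality then give
$$
\int_{E_k}|f^{1/p}-\hat g^{1/p}|^p\ll a_k^{1-p}(a_k/n)^{p\beta/(d+2\beta)}\,V^{p/2}.
$$
The coefficient of $V^{p/2}$ is monotone in $k$. It equals $n^{-p\beta/(d+2\beta)}$ at $k=0$ and is of order $n^{-\beta/(d+\beta)}$ at $k=k_n$. The rest of the simplex contributes at most $a_{k_n}$. Summing over $k$ proves the upper bound in Proposition 3.

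The lower bound is (C.5). The last assertion follows because, for $1<p<2$,
$$
\frac{p\bar\beta}{pd+2\bar\beta}\le\frac{p\beta}{pd+2\beta}<\min\Big(\frac{p\beta}{d+2\beta},\frac\beta{d+\beta}\Big).\qquad\square
$$

## Appendix D. Proofs of Propositions 4 and 5

### D.1. Upper bound in Proposition 4

Bounding total variation by the Hellinger distance would give the threshold, but not the order of $\Delta_{n,N}$. The following estimate is used instead.

**Lemma D1.** *Let $f$ and $g$ be probability densities, and suppose that $f>0$ outside a set $A$. Put $\tau=\int_A|g-f|$ and $\kappa=\int_{A^c}(g-f)^2/f$. Then*
$$
\|g^{\otimes n}-f^{\otimes n}\|_1\ll n\tau+(n\kappa)^{1/2}.
$$

**Proof.** One may assume that $n\tau\le1$ and $n\kappa\le1$. Let $\bar g$ equal $f$ on $A$ and $g$ on $A^c$. Its integral $\mu$ satisfies $|\mu-1|\le\tau$, and telescoping gives $\|g^{\otimes n}-\bar g^{\otimes n}\|_1\le n\tau(1+\tau)^n\ll n\tau$. Under $f$, the ratio $\bar g/f$ has mean $\mu$ and variance at most $\kappa$. Hence
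$$
\|\bar g^{\otimes n}-f^{\otimes n}\|_1\le|\mu^n-1|+\{(\mu^2+\kappa)^n-\mu^{2n}\}^{1/2}\ll n\tau+(n\kappa)^{1/2}.\qquad\square
$$

Let $p_x(y)$ denote the $\mathrm{Multinomial}(N;x)$ probability of $y$. Given $Y_i=y$, the draw (5) has density $x\mapsto c_Np_x(y)$, where $c_N=(N+d)!/N!$. The transition density $c_N\sum_yp_z(y)p_x(y)$ from $X_i=z$ to $X_i^*=x$ is thus symmetric; it is the Bernstein–Durrmeyer kernel [11]. Consequently, the $X_i^*$ are independent with density
$$
g(x)=\mathsf E\{f(X_1^*)\mid X_1=x\},
$$
and Lemma A2 applies with $b=1/N$.

If $\beta\le2$, part (a) gives $\|g^{\otimes n}-f^{\otimes n}\|_1\le n\|g-f\|_1\ll n/N^{\beta/2}$.

If $\beta>2$, put $t=n^{2/\bar\beta}$. There is nothing to prove unless $t\le N$. In that case, part (b) and Lemma D1 give
$$
\|g^{\otimes n}-f^{\otimes n}\|_1\ll nb\,t^{1-\bar\beta/2}+\big(nb^2t^{2-\bar\beta/2}\big)^{1/2}=2\,n^{2/\bar\beta}/N.\qquad\square
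$$

### D.2. A lower bound on the Le Cam distance

As is customary (see, e.g., [22]), the distance is bounded below by a difference of Bayes risks. The next lemma reduces this difference to a calculation on a single pair $(X,Y)$.

**Lemma D2.** *Let $P_0$ be a distribution on $\mathcal S_d$. Let $u$ satisfy $|u|\le1/2$, $\int u\,dP_0=0$ and $n\int u^2dP_0\le1$. If $\mathcal P$ contains both $P_\pm=(1\pm u)P_0$, then, for an absolute constant $c>0$,*
$$
\Delta_{n,N}(\mathcal P)\ge c\,n\,\mathsf E_0[\mathsf{var}_0\{u(X)\mid Y\}].
$$

**Proof.** Draw a sign $\theta$ uniformly at random, sample from $P_\theta$, and estimate $\theta$ by $a\in[-1,1]$ with loss $(\theta-a)^2/4$. The posterior mean given the compositions is
$$
\mu=\tanh\Big\{\sum_{i=1}^n\operatorname{artanh}u(X_i)\Big\}.
$$
Given the counts, it is $\mu'=\mathsf E(\mu\mid Y_1,\dots,Y_n)$. The two Bayes risks differ by $\mathsf E(\mu-\mu')^2/4$. Hence
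$$
\Delta_{n,N}(\mathcal P)\ge\mathsf E_+(\mu-\mu')^2/8.\tag{D.1}
$$

Work under $P_+$, and put $S=\sum_{i=2}^n\operatorname{artanh}u(X_i)$. One has $|\operatorname{artanh}z-z|\le z^2$ for $|z|\le1/2$, as well as $0\le\mathsf E_+u(X)\le1/n$ and $\mathsf E_+u(X)^2\le3/(2n)$. Thus $\mathsf E_+S^2$ is bounded by an absolute constant. Now $\mathsf E_+(\mu\mid X_i,Y_i)=G\{u(X_i)\}$, where
$$
G(z)=\mathsf E_+\frac{z+\tanh S}{1+z\tanh S},\qquad G'(z)\ge\frac49\,\mathsf E_+(1-\tanh^2S)\ge c_1>0\quad(|z|\le1/2).
$$

Let $\zeta_i=G\{u(X_i)\}-\mathsf E_+[G\{u(X_i)\}\mid Y_i]$. These variables are orthogonal to each other and to every function of $Y_1,\dots,Y_n$. Furthermore, $\mathsf E_+(\mu\zeta_i)=\mathsf E_+\zeta_i^2$. Bessel's inequality yields
$$
\mathsf E_+(\mu-\mu')^2\ge n\,\mathsf E_+\zeta_1^2\ge c_1^2\,n\,\mathsf E_+[\mathsf{var}_+\{u(X)\mid Y\}].
$$
The last step uses $G'\ge c_1$ and the expression of a variance through two independent copies.

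Finally, the last expectation equals $\inf_v\mathsf E_+\{u(X)-v(Y)\}^2$. Since $P_+\ge P_0/2$, it is at least half of the corresponding quantity under $P_0$. The claim follows from (D.1). $\square$

### D.3. Lower bound in Proposition 4

Let $0<h\le1/(4d\sqrt N)$, and suppose that $x$ and $x'=x+he_1$ both lie in $B$. The Kullback–Leibler divergence between $p_x$ and $p_{x'}$ is at most $Nh^2(4d+4)\le1/2$. By Pinsker's inequality, $\sum_y\min\{p_x(y),p_{x'}(y)\}\ge1/2$. For every function $v$, it follows that
$$
\sum_yp_x(y)\{u(x)-v(y)\}^2+\sum_yp_{x'}(y)\{u(x')-v(y)\}^2\ge\{u(x')-u(x)\}^2/4.
$$
If $P_0$ has density $f_0$, integration and Lemma D2 then give
$$
\Delta_{n,N}(\mathcal F)\gg n\int_{B\cap(B-he_1)}\min\{f_0(x),f_0(x+he_1)\}\,\{u(x+he_1)-u(x)\}^2\,dx,\tag{D.2}
$$
provided that $u$ satisfies the assumptions of that lemma with $\mathcal P=\mathcal F$.

*Case $\beta\le3$.* Let $r\le n^{-1/\beta}/(2d)$ and $\omega=r^\beta$. Take $f_0=g_\omega$ and $u=\frac12\sum_j\psi_j$. The densities $f_0(1\pm u)$ are of the form (B.2), and $n\int u^2f_0\le n\omega\le1$. Let $h=\min\{r/4,1/(4d\sqrt N)\}$. Since $\|\psi(\cdot+\tau e_1)-\psi\|_2^2\asymp\tau^2$ for $0<\tau\le1/4$, inequality (D.2) gives
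$$
\Delta_{n,N}(\mathcal F)\gg nr^\beta(h/r)^2\asymp nr^\beta\min\{1,1/(Nr^2)\}.
$$
The stated bound follows on taking $r=\min(n^{-1/\beta},N^{-1/2})/(2d)$ if $\beta\le2$, and $r=n^{-1/\beta}/(2d)$ if $2\le\beta\le3$.

*Case $\beta\ge3$.* Write $y=x_1-1/(2d)$, and let $r=c_2n^{-1/3}$ with $0<c_2\le1/(12d)$. Define
$$
f_0(x)=\frac{y^2+r^2}{Z},\qquad u(x)=\frac12\Big(\frac{r^2}{y^2+r^2}-\frac{r^2}{d!\,Z}\Big),
$$
where $Z\asymp1$ is the normalizing constant. The second fraction in $u$ is the mean of the first under $f_0$. Hence $\int uf_0=0$ and $|u|\le1/2$. Moreover,
$$
n\int u^2f_0\ll n\int_{\mathbb R}\frac{r^4}{y^2+r^2}\,dy\ll c_2^3,
$$
so the left-hand side is at most $1$ for a small enough constant $c_2$. The densities $f_0(1\pm u)$ are quadratic polynomials, and therefore belong to $\mathcal F$.

Let $h=\min\{r,1/(4d\sqrt N)\}$. For $y\in[r,3r]$, one has $f_0\gg r^2$ and $-\partial u/\partial x_1\gg1/r$. Restricting the integral in (D.2) to $y\in[r,2r]$ gives
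$$
\Delta_{n,N}(\mathcal F)\gg nr^3(h/r)^2\asymp\min(1,n^{2/3}/N).\qquad\square
$$

### D.4. Proof of Proposition 5

For each nonempty $F\subseteq\{1,\dots,d+1\}$, let $\lambda_F$ be the uniform distribution on the open face whose positive coordinates are indexed by $F$. If $X\sim\lambda_F$, then $Y$ is uniform on the $\binom{N+|F|-1}{|F|-1}$ count vectors supported in $F$. Given $Y$, the composition $X$ is then Dirichlet with parameters $Y_j+1$, $j\in F$.

*Upper bound.* One may assume that $N\ge d+1$. Write $P\in\mathcal G$ as $\sum_F\varphi_F\lambda_F$. The functions $\varphi_F$ are uniformly bounded, by the first paragraph of Appendix A.

Let $y$ have support $G$. The Dirichlet distribution with parameters $(y_j)_{j\in G}$ has a density with respect to $\lambda_G$. At $x$, this density equals $\binom{N-1}{|G|-1}$ times the $\mathrm{Multinomial}(N-|G|;x)$ probability of $(y_j-1)_{j\in G}$. On the face $G$, the resampled composition therefore has $\lambda_G$-density
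$$
\varphi_G^*(x)=\sum_{F\supseteq G}q_{F,G}\,\mathsf E\varphi_F(\xi_{F,x}),
$$
where
$$
q_{F,G}=\binom{N-1}{|G|-1}\Big/\binom{N+|F|-1}{|F|-1}=\mathbf 1\{F=G\}+O(1/N).
$$
Here $\xi_{F,x}$ is Dirichlet with parameters $Y'_j+2$ for $j\in G$ and $1$ for $j\in F\setminus G$, with $Y'\sim\mathrm{Multinomial}(N-|G|;x)$.

Apply Lemma A2(a) to the term $F=G$; when $G$ is a vertex, $\xi_{G,x}=x$ and no lemma is needed. This gives $\|\varphi_G^*-\varphi_G\|_\infty\ll N^{-\min(\beta,2)/2}$. Summing over the faces and the $n$ observations proves the upper bound.

*Lower bound.* For $\beta\le2$, use $\mathcal F\subset\mathcal G$ and Proposition 4. For $\beta>2$, let $\lambda$ be the uniform distribution on $\mathcal S_d$, let $F$ index a facet, and let $I$ be the indicator of that facet. Put
$$
\omega=\frac1{2n},\qquad P_0=(1-\omega)\lambda+\omega\lambda_F,\qquad u=\frac{I-\omega}2.
$$
The distributions $P_\pm$ have constant densities on each face, so Lemma D2 applies with $\mathcal P=\mathcal G$.

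For each of the $M=\binom{N+d-1}{d-1}$ count vectors $y$ supported in $F$,
$$
\mathsf P_0\{I(X)=1,Y=y\}=\frac\omega M,\qquad\mathsf P_0\{I(X)=0,Y=y\}=\frac{(1-\omega)\,d}{(N+d)M}.
$$
Such a vector contributes at least half of the smaller of these two numbers to $\mathsf E_0[\mathsf{var}_0\{I(X)\mid Y\}]$. Consequently,
$$
\Delta_{n,N}(\mathcal G)\gg n\min(\omega,1/N)\asymp\min(1,n/N).\qquad\square
$$
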